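\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Res}{\mathcal{R}}

\title{\bf The Curveball Chain Can Mix Polynomially Slower than the Switch Chain on Binary Matrices with Forbidden Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carstens and Kleer proved that the Curveball chain for sampling binary matrices with fixed marginals never has a larger relaxation time than the Kannan--Tetali--Vempala switch chain, even when some entries are forbidden. We show that, with forbidden entries, this comparison fails for total variation mixing times by almost the largest possible factor. For every $k\ge 2$ and all large $m$ we construct instances with $m$ rows and $8k+12$ columns on which the Curveball chain mixes more slowly than the switch chain by a factor of order at least $m^{1-1/k}$. For a fixed number of columns the factor is always $O(m)$. For row sums at most $8$ and $C\ln m\le n\le m$ columns, we determine the worst-case ratio of the two mixing times, in both directions, up to a factor $O(\ln^3 m)$. The instances encode a reversible tandem queue whose drift depends on which of the two chains is used.
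\end{abstract}

\section{Introduction}
Null models in ecology and network analysis call for uniform samples from the set $\Omega=\Omega(r,c,\mathcal F)$ of binary $m\times n$ matrices with row sums $r$, column sums $c$, and zeros on a set $\mathcal F$ of \emph{forbidden entries}. Such samples are usually produced by one of two kinds of Markov chain, which we recall first.

A \emph{switch} replaces a $2\times2$ submatrix without forbidden entries that equals one of
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \begin{pmatrix}0&1\\1&0\end{pmatrix}
$$
by the other one. The \emph{KTV-switch chain} of Kannan, Tetali and Vempala \cite{KTV} attempts a switch on two random rows and two random columns. The \emph{edge-switch chain} attempts it on the submatrix spanned by two random ones of the matrix. The \emph{Curveball chain} \cite{Verhelst,Strona} picks two random rows and performs a \emph{trade}: it resamples these rows uniformly, given all other rows. By an \emph{instance} we mean a triple $(r,c,\mathcal F)$ for which $|\Omega|\ge2$ and $\Omega$ is connected by switches.

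One trade can do the work of many switches, and so one expects the Curveball chain to be the faster one. Carstens and Kleer \cite{CK} proved this for the relaxation times $\tau_c$ and $\tau_{KTV}$. For every instance with $n\ge3$ and maximum row sum $r_{\max}$,
\begin{equation}\label{eq:CK}
\binom n2^{-1}\tau_{KTV}\ \le\ \tau_c\ \le\ \min\left\{1,\frac{(2r_{\max}+1)^2}{2n(n-1)}\right\}\tau_{KTV}.
\end{equation}
The number of steps needed for a sample is measured by the total variation mixing time from the worst initial matrix. We denote it by $t_c$, $t_{KTV}$ and $t_{edge}$ for the three chains. Converting relaxation times into mixing times costs a factor $\ln|\Omega|$ (see Section \ref{sec:defs}), so \eqref{eq:CK} only gives
\begin{equation}\label{eq:CKmix}
\frac{t_c}{t_{KTV}}=O\!\left(\min\left\{1,\frac{r_{\max}^2}{n^2}\right\}\ln|\Omega|\right),
\qquad
\frac{t_{KTV}}{t_c}=O\!\left(n^2\ln|\Omega|\right).
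\end{equation}
The factor $\ln|\Omega|$ can be of order $mn$. Hence \eqref{eq:CKmix} does not say that the Curveball chain mixes at least as fast as the switch chain. Our main result is that this is false in general, and that almost all of the factor $\ln|\Omega|$ is needed.

\begin{theorem}[Fixed number of columns]\label{thm:fixed}
For every integer $k\ge2$ there is a $\delta_k>0$ such that the following holds for $n=8k+12$ and all sufficiently large $m$. There is an $m\times n$ instance, with forbidden entries and $r_{\max}\le8$, for which
$$
t_c\ \ge\ \delta_k\, m^{1-1/k}\cdot\max\{t_{KTV},t_{edge}\}.
$$
There is a second such instance for which $\min\{t_{KTV},t_{edge}\}\ge\delta_k\,m^{1-1/k}\cdot t_c$.
\end{theorem}

With $28$ columns the Curveball chain can therefore lose a factor of order $\sqrt m$. For fixed $n$ we have $\ln|\Omega|=O(m)$, so neither bound in \eqref{eq:CKmix} remains true if $\ln|\Omega|$ is replaced by $(\ln|\Omega|)^{1-\varepsilon}$ with $\varepsilon>0$. If $n$ grows at least logarithmically, only logarithmic factors separate our examples from \eqref{eq:CKmix}.

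\begin{theorem}[Growing number of columns]\label{thm:growing}
There are absolute constants $\delta,C>0$ such that the following holds whenever $m\ge2$ and $C\ln m\le n\le m$.
\begin{enumerate}[i)]
\item With maxima taken over all $m\times n$ instances with $r_{\max}\le8$ and arbitrary forbidden entries,
$$
\frac{\delta\,m}{n^2\ln^2m}\le\max\frac{t_c}{t_{KTV}}\le\frac{Cm\ln m}{n^2},
\qquad
\frac{\delta\,mn^2}{\ln^2m}\le\max\frac{t_{KTV}}{t_c}\le Cmn^2\ln m.
$$
\item If $n\le m/(C\ln^2m)$, there is an $m\times n$ instance, with forbidden entries and larger row sums allowed, for which
$$
t_c\ \ge\ \frac{\delta\,m}{n\ln^2m}\cdot t_{KTV}.
$$
\end{enumerate}
\end{theorem}

By the second part, the Curveball chain can be the slower chain even when $m$ exceeds $n$ by only a polylogarithmic factor. Section \ref{sec:parallel} extends the lower bound to parallel trades. All our examples use forbidden entries, and we make no claim about the case $\mathcal F=\emptyset$.

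The construction rests on a small difference between the chains. Take two rows that have $s$ allowed columns in common, on which they look like
$$
\begin{pmatrix}1&0&0&\cdots&0\\0&1&1&\cdots&1\end{pmatrix}.
$$
The $s$ possible positions of the one in the upper row form a clique in the state space. Measure transition probabilities in units of the case $s=2$. A switch chain then gives weight $1$ to each edge of the clique, whereas the Curveball chain gives weight $2/s$. The effective conductance between two vertices of the clique is $s/2$ in the first case and $1$ in the second. We use such cliques to start the two servers of a tandem queue. Under the switch chains the first server starts more often, and the queue between the servers grows. Under the Curveball chain the second server starts more often, and the queue keeps running empty. Whenever the second server starts on an empty queue, the matrix is trapped for a long time. The switch chains are trapped $O(1)$ times on average, while the Curveball chain is trapped for a constant fraction of all jobs.

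\subsection{Related work}
The Curveball chain was introduced by Verhelst \cite{Verhelst} and by Strona et al.\ \cite{Strona}, and Berger \cite{Berger} studied it in the presence of fixed entries. Experiments have generally favoured it over switch chains \cite{Strona,CBS}. Berger and Carstens \cite{BC} give an example in which one trade replaces many switches, and they project both chains onto isomorphism classes, as we do below. For $\mathcal F=\emptyset$, Fu, Qin and Wang \cite{FQW} recently proved that $\tau_c\le\binom m2$ for all marginals, which settles the Kannan--Tetali--Vempala conjecture for binary matrices. We are not aware of an earlier family of instances on which $t_c/t_{KTV}$ is unbounded.

The closest work concerns the sensitivity of mixing times. Ding and Peres \cite{DP} constructed bounded degree graphs whose mixing time changes order under a bounded change of edge weights. Hermon and Peres \cite{HP} obtained the optimal factor, the logarithm of the number of vertices, and Hermon and Kozma \cite{HK} gave examples among Cayley graphs. We borrow the principle behind these examples, which goes back to Benjamini \cite{Benjamini}: a bounded change of weights alters the typical route of the walk, and only one of the routes is slow. In those papers the graph and the change of weights are chosen freely. Here both are dictated by the marginals and the two algorithms. Moreover, the loss has to be polynomial in the size of the matrix, and large enough to outweigh the many failed proposals of the KTV-switch chain.

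Slow mixing caused by the boundary of a state space has been studied for reaction networks by Fan, Kim and Yuan \cite{FKY}. Kortchemski, Bu\v si\'c and Massouli\'e \cite{KBM} prove cutoff, under irreducibility and feasibility assumptions, for a switch chain with structural zeros, projected onto a fixed number of types whose sizes are proportional to each other. Our matrices also consist of few types of rows, but their sizes are of very different orders.

\section{A reversible tandem queue}\label{sec:queue}
We first analyse an abstract chain. In Section \ref{sec:matrices} we show that it is a projection of all three chains on a suitable set of matrices.

\begin{assumption}\label{ass}
The integers $k,p,b,L,m$ satisfy
$$
k\ge2,\qquad p\ge2,\qquad b\ge b_0,\qquad L\ge\max\{p,b_0\},\qquad 10bk^2L\le m\le b^k,
$$
where $b_0\ge10$ is a sufficiently large absolute constant.
\end{assumption}

The constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. In Section \ref{sec:weights} they do not depend on $b_0$, which is chosen large in terms of them. Put
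$$
M=kL,\qquad N=bM,\qquad \ell_1=3k,\qquad \ell_2=5k,\qquad K=kb^{5k}.
$$
Then $N\le m$ and $K\ge m^5$. Each server $j\in\{1,2\}$ has parameters $\xi_j\in\{1,2\}$, $p_j\in\{p,4p\}$ and $\eta_j>0$. We write
$$
\kappa_j=\xi_j\eta_jp_j/2,
$$
and assume that $\{\kappa_1,\kappa_2\}=\{\kappa,2\kappa\}$ for some $1\le\kappa\le p$.

\medskip\noindent\emph{States.} For $h=(h_1,h_2)\in\{0,\dots,L\}^2$, think of $h_j$ as the number of jobs finished by server $j$. Server $j$ moves jobs from queue $j-1$ to queue $j$, and the queue lengths are
$$
x_0=L-h_1,\qquad x_1=h_1-h_2,\qquad x_2=L+h_2.
$$
Let $\Delta=\{h:0\le h_2\le h_1\le L\}$. There are three kinds of states.
\begin{enumerate}[i)]
\item The \emph{nodes} $h\in\Delta$. A node is \emph{diagonal} if $h_1=h_2$.
\item The triples $(j,h,\phi)$ with a \emph{phase} $\phi\in\{0,\dots,\ell_j+2\}$. Here we require that either $h\in\Delta$, or $j=1$, $\phi\ge1$ and $h_2=h_1+1$. We also require that $\phi\le\ell_j+1$ if $h_j=L$.
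\item For every $j$ and $h\in\Delta$, a further $p_j-2$ \emph{side states}.
\end{enumerate}
The states of kinds ii) and iii) with given $j$ and $h$ form the \emph{track} $(j,h)$.

\medskip\noindent\emph{Rates.} For $h\in\Delta$, the node $h$, the state $(j,h,0)$ and the side states of the track $(j,h)$ form a clique on $p_j$ vertices. Within it, every transition out of $h$ has rate $\xi_j\eta_j$ and every other transition has rate $\eta_j$. The remaining transitions of the track are listed below, with $\ell=\ell_j$ and $e_j$ the $j$-th unit vector. Each is present if both its endpoints are states.
\begin{equation}\label{eq:rates}
\begin{array}{l|c|c}
\text{phases}&\text{forward rate}&\text{backward rate}\\\hline
0\leftrightarrow1&N-h_j&x_j+1\\
i\leftrightarrow i+1\quad(1\le i<\ell)&N-h_j&M+h_j+1\\
\ell\leftrightarrow\ell+1&1&M+h_j+1\\
\ell+1\leftrightarrow\ell+2&L-h_j&\xi_j\\
\ell+2\leftrightarrow\text{node }h+e_j&x_{j-1}&h_j+1
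\end{array}
\end{equation}
We write $a(y,y')$ for the rate from $y$ to $y'$. The \emph{queue chain} moves from $y$ to $y'\ne y$ with probability $\theta a(y,y')$ and otherwise stays put. Here $\theta>0$ is any number for which this defines a Markov chain.

A track is \emph{open} if $h$ and $h+e_j$ are both nodes. It is \emph{blocked} if only $h$ is a node, which happens when $j=1$ and $h_1=L$, and when $j=2$ and $h$ is diagonal. The remaining tracks have $j=1$ and $h_2=h_1+1$. They are paths attached to the diagonal node $h+e_1$, and we call them \emph{stubs}. The state graph is thus a triangular piece of the square grid, with edges replaced by open tracks and with dead ends attached along two sides. In particular it is connected. We will see that the chain is reversible, and we let $\mu$ be its stationary distribution.

\begin{theorem}\label{thm:queue}
There are absolute constants $C_0,\delta_0>0$ with the following property.
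\begin{enumerate}[i)]
\item If $\kappa_1=2\kappa_2$, then from every initial state the queue chain is within variation distance $1/20$ of $\mu$ at all times $t\ge C_0K/(\kappa\theta)$.
\item If $\kappa_2=2\kappa_1$, then the queue chain started at the node $(0,0)$ is at variation distance at least $1/2$ from $\mu$ at all times $t\le\delta_0LK/(\kappa\theta)$.
\end{enumerate}
\end{theorem}

\subsection{Markov chain definitions}\label{sec:defs}
All facts in this subsection can be found in Chapters 9 and 12 of \cite{LP}. For an ergodic reversible chain $P$ with stationary distribution $\pi$, the mixing time $t_{mix}$ is the least $t$ such that $\|P^t(y,\cdot)-\pi\|_{TV}\le1/4$ for all $y$. The relaxation time is $\tau=(1-\lambda_*)^{-1}$, where $\lambda_*$ is the largest modulus of an eigenvalue other than $1$. If $\pi$ is uniform on $\Omega$ and $|\Omega|\ge2$, then $t_{mix}\ge1$ and
$$
(\tau-1)\ln2\ \le\ t_{mix}\ \le\ \lceil\tau\ln(4|\Omega|)\rceil .
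$$
Hence $\tau\lesssim t_{mix}\lesssim\tau\ln|\Omega|$, which turns \eqref{eq:CK} into \eqref{eq:CKmix}.

We view the queue chain as an electrical network in which the edge $\{y,y'\}$ has conductance $\mu(y)a(y,y')$. Let $T_S$ be the hitting time of a set $S$, and let $\Res(y,S)$ be the effective resistance between $y$ and $S$. The expected time spent at $y$ before $T_S$ is $\mu(y)\Res(y,S)/\theta$ for the chain started at $y$, and is no larger for any other start. Therefore
\begin{equation}\label{eq:green}
\E_{y_0}[T_S]\ \le\ \theta^{-1}\sum_y\mu(y)\Res(y,S),
\end{equation}
where $y$ ranges over the states that can be reached from $y_0$ without entering $S$. We also use the following consequence of the hitting probability formula. Suppose that several subnetworks meet only in $y$ and join $y$ to different target states. Then the first target hit from $y$ is chosen with probability proportional to the effective conductance of its subnetwork. Dead ends attached to $y$ play no role in this.

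\subsection{Weights and conductances}\label{sec:weights}
Fix a track $(j,h)$, and put $\ell=\ell_j$, $M'=M+h_j+1$ and $g=(N-h_j)/M'$. Then $M\le M'\le2M$ and
$$
b\cdot\frac{1-1/(bk)}{1+2/k}\ \le\ g\ \le\ b .
$$
It follows that $g\ge b/4\ge2$ and, since $\ell\le5k$, that $g^\ell\asymp b^\ell$. Let $W=W(j,h)$ be the weight of phase $\ell$. Detailed balance along the track says that the phases $1\le\phi\le\ell$, $\ell+1$ and $\ell+2$ have weights
\begin{equation}\label{eq:phases}
Wg^{\phi-\ell},\qquad \frac W{M'},\qquad \frac{W(L-h_j)}{\xi_jM'},
\end{equation}
respectively, that phase $0$ and each side state have weight $\xi_j\mu(h)$, and that
\begin{equation}\label{eq:ends}
\mu(h)=\frac{W(x_j+1)}{\xi_jM'g^\ell},\qquad
\mu(h+e_j)=\frac{W(L-h_j)x_{j-1}}{\xi_jM'(h_j+1)}.
\end{equation}
Each formula applies when the state in question exists. On an open track, \eqref{eq:ends} prescribes a ratio $\mu(h+e_j)/\mu(h)$ of the form $f_1(h_1)/(x_1+1)$ for $j=1$ and $f_2(h_2)x_1$ for $j=2$. All these conditions are met by
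$$
\mu(h)\ \propto\ \frac1{(h_1-h_2)!}\prod_{i<h_1}f_1(i)\prod_{i<h_2}f_2(i),
$$
so the chain is reversible. By \eqref{eq:phases}, the phases $\phi\ge1$ of a track have weight at most $W$ each and at most $3W$ together.

We call $(2,(L,L))$ the \emph{last track}, and we let $o$ be its state of phase $\ell_2$.

\begin{lemma}\label{lem:weights}
The following hold.
\begin{enumerate}[a)]
\item For every node $h$ we have $W(2,h)\asymp K\mu(h)$ and $W(1,h)\lesssim K\mu(h)/m$.
\item For an open track or a stub we have $W(j,h)\le4m^2\mu(h+e_j)$.
\item For an open track we have $\mu(h+e_j)\ge b_0L\,\mu(h)$.
\item We have $\mu(o)\ge0.99$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:ends}, $W(j,h)/\mu(h)\asymp Mb^{\ell_j}/(x_j+1)$. For $j=2$ we have $x_2+1\asymp L$, which gives $K$. For $j=1$ the ratio is $O(Mb^{3k})=O(KL/b^{2k})=O(K/m)$. This proves a). Part b) follows from the second formula in \eqref{eq:ends}, as $\xi_jM'(h_j+1)\le4ML$. On an open track,
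$$
\frac{\mu(h+e_j)}{\mu(h)}\ge\frac{g^\ell}{(2L+1)L}\gtrsim\frac{m^3}{L^2}\ge b_0^3L,
$$
which gives c) for large $b_0$.

Write $h^*=(L,L)$. Every other node starts an open track, and at most $d+1$ nodes satisfy $h_1+h_2=2L-d$. By c), the nodes other than $h^*$ have total weight $O(\mu(h^*)/b_0)$. By a) and b), a node $h$, the two tracks starting at it and the stub ending at it (if any) have total weight $O(K\mu(h))$. For $h=h^*$ this bound improves to $O(K\mu(h^*)/m)$ if we omit the phases $\phi\ge1$ of the last track. The last track has no phase $\ell_2+2$, so by \eqref{eq:phases} its phases $\phi\ge1$ other than $o$ have weight $O(1/b+1/M)\mu(o)$. Since $\mu(o)\asymp K\mu(h^*)$, all states other than $o$ together have weight $O(\mu(o)/b_0)$.
\end{proof}

The next lemma says that almost all of the resistance of a track lies in its clique.

\begin{lemma}\label{lem:cond}
Consider a track $(j,h)$, together with its end nodes, as a network on its own.
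\begin{enumerate}[a)]
\item If $h\in\Delta$, the effective conductance between $h$ and any other vertex of this network lies between $0.99\,\kappa_j\mu(h)$ and $\kappa_j\mu(h)$.
\item If $y$ has phase at least $1$, then every edge after $y$ on the track has conductance at least $\mu(y)/(4M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le i<\ell$, the conductance of the edge $i\leftrightarrow i+1$ is at least $N/2$ times the weight of phase $i$, and the weights increase up to phase $\ell$. By \eqref{eq:rates} and \eqref{eq:phases}, each edge after phase $\ell$ has conductance at least $W/(4M)$. This proves b).

Every edge of the clique has conductance $\xi_j\eta_j\mu(h)$. The effective conductance between two of its $p_j$ vertices is $p_j/2$ times this, which is $\kappa_j\mu(h)$. The other edges are in series with the clique. The edge $0\leftrightarrow1$ has conductance at least $N\mu(h)/2$. Phase $1$ has weight at least $\mu(h)$, because $N-h_j\ge2L+1\ge x_j+1$. So the edge $i\leftrightarrow i+1$ has conductance at least $2^{i-1}N\mu(h)/2$ for $1\le i<\ell$. For the at most three edges after phase $\ell$, we have
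$$
W/M\gtrsim b^{3k}\mu(h)/L\ge N\mu(h).
$$
The total resistance outside the clique is therefore $O(1/(N\mu(h)))$. As $\kappa_j\le2p\le2N/b_0$, part a) follows.
\end{proof}

Let $\cB=\Delta\cup\{o\}$. From now on we treat the part of the last track before $o$ as an open track from $(L,L)$ to $o$. Then at least one open track starts at every node. The \emph{star} of a node $h$ is the set of states that can be reached from $h$ without entering $\cB\setminus\{h\}$.

\begin{lemma}\label{lem:sojourn}
From any state in the star of $h$, the expected time to hit $\cB\setminus\{h\}$ is $O(K/(\kappa\theta))$ if $h$ is diagonal, and $O(K/(m\kappa\theta))$ otherwise.
\end{lemma}
\begin{proof}
We bound the sum in \eqref{eq:green} for $S=\cB\setminus\{h\}$. Lemma \ref{lem:cond}a), applied to an open track starting at $h$, gives $\Res(h,S)\le2/(\kappa\mu(h))$. The star meets at most four tracks, and we split it into three parts.

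\emph{The node $h$ and the cliques.} The clique of a track starting at a node $h'$ has weight $O(p\mu(h'))$. Its vertices are at resistance $O(1/(\kappa\mu(h')))$ from $S$, whether $h'=h$ or $h'\in S$. These states contribute $O(p)$.

\emph{Phases $\phi\ge1$ of open tracks and stubs.} Let $y'$ be the forward end of such a track. By Lemma \ref{lem:cond}b), the sum of $\mu(y)\Res(y,y')$ over these phases is at most $4M(\ell_2+2)^2=O(m^2)$. If the track starts at $h$, then $y'\in S$ and nothing more is needed. If it ends at $h$, we must add at most $3W\Res(h,S)$, which is $O(m^2)$ by Lemma \ref{lem:weights}b).

\emph{Phases $\phi\ge1$ of a blocked track $(j,h)$ other than the last track.} These have weight at most $3W(j,h)$, and by Lemma \ref{lem:cond}a) they are at resistance $O(1/(\kappa\mu(h)))$ from $S$. By Lemma \ref{lem:weights}a) they contribute $O(K/(m\kappa))$ if $j=1$ and $O(K/\kappa)$ if $j=2$. The case $j=2$ occurs only if $h$ is diagonal.

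Since $K\ge m^5$ and $\kappa\le p\le m$, the first two parts contribute $O(K/(m\kappa))$.
\end{proof}

\subsection{The two drifts}
A \emph{move} is the part of a trajectory from the arrival at a node $h$ until the next visit to $\cB\setminus\{h\}$. It is a \emph{$j$-move} if it ends at $h+e_j$, and a \emph{backward move} if it ends at $h-e_1$ or $h-e_2$. The only other possibility is the move from $(L,L)$ to $o$. By Lemmas \ref{lem:cond}a) and \ref{lem:weights}c), an open track ending at $h$ has conductance at most $2\kappa\mu(h)/(b_0L)$. Comparing conductances at $h$ gives the following two facts for large $b_0$.
\begin{enumerate}[(F1)]
\item From any node, the next move is backward with probability at most $1/(1000L)$.
\item If $h_2<h_1<L$ and $\kappa_j=2\kappa$, the next move from $h$ is a $j$-move with probability at least $0.6$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:queue}]
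\emph{Case 1: $\kappa_1=2\kappa_2$.} Every state outside $\cB$ lies in a star, except the state of phase $\ell_2+1$ on the last track, which jumps to $o$ at rate at least $1$. By Lemma \ref{lem:sojourn}, the chain reaches $\cB$ in expected time $O(K/(\kappa\theta))$. Continue until it hits $o$ or completes a backward move, and call that time $T$. There are at most $2L+1$ moves up to time $T$, so by (F1) the chain is at $o$ at time $T$ with probability at least $0.99$.

We count the moves up to time $T$ that start on the diagonal. From a diagonal node other than $(L,L)$, a move that is not backward leads to $x_1=1$. Consider $(2/3)^{x_1}$ at the ends of successive moves, and set it to zero after a backward move. As long as $h_2<h_1<L$, this is a supermartingale by (F2), because $0.6\cdot\frac23+0.4\cdot\frac32=1$. Once $h_1=L$, the only diagonal node left is $(L,L)$. Hence the probability of returning before time $T$ to a diagonal node other than $(L,L)$ is at most $2/3$, and the expected number of moves from the diagonal is at most $3+1$. Lemma \ref{lem:sojourn} and the strong Markov property give
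$$
\E[T]\ \lesssim\ \frac K{\kappa\theta}+(2L+1)\frac K{m\kappa\theta}\ \lesssim\ \frac K{\kappa\theta}.
$$
By Markov's inequality, $\Prob(T_o\le t)\ge0.98$ for $t\ge C_0K/(\kappa\theta)$. By stationarity and Lemma \ref{lem:weights}d), the chain started at $o$ is elsewhere at any given time with probability at most $(1-\mu(o))/\mu(o)\le0.02$. So at time $t$ the chain is at $o$ with probability at least $0.96$. As $\mu(o)\ge0.99$, the variation distance is at most $0.04$.

\emph{Case 2: $\kappa_2=2\kappa_1$.} Let $h\ne(L,L)$ be a diagonal node, and let $y$ be the state of phase $\ell_2$ on the blocked track $(2,h)$. By the comparison of conductances that gave (F2), the chain started at $h$ hits $y$ before $\cB\setminus\{h\}$ with probability at least $1/2$. To finish its move, it must then return to $h$ through the clique of this track. In the stationary chain, a given step enters $h$ from that clique with probability
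$$
\theta(p_2-1)\xi_2\eta_2\,\mu(h)\le4\theta\kappa\mu(h).
$$
A union bound over the steps gives $\mu(y)\Prob_y(T_h\le t)\le4t\theta\kappa\mu(h)$. Since $\mu(y)\asymp K\mu(h)$, there is a $t_0\asymp K/(\kappa\theta)$, independent of $h$, with $\Prob_y(T_h\le t_0)\le1/2$. Call a move \emph{long} if it lasts more than $t_0$ steps. We have shown that a move from $h$ is long with probability at least $1/4$.

Now start at $(0,0)$ and consider the first $L$ moves. Each starts at a node with $h_1<L$, so none of them reaches $o$. Put $Z_i=1$ if move $i$ is a $2$-move from a non-diagonal node, $Z_i=3$ if it is a long move from a diagonal node, and $Z_i=0$ otherwise. By (F2) and the previous paragraph, $Z_i$ has conditional expectation at least $0.6$ given the past. Chebyshev's inequality for the associated martingale gives
$$
\Prob(Z_1+\dots+Z_L<0.55L)\le\frac{9L}{(0.05L)^2}\le0.01
$$
for large $b_0$. By (F1), with probability at least $0.99$ none of the $L$ moves is backward. In that case at most $L/2$ of them are $2$-moves, because $h_2\le h_1$. So with probability at least $0.98$ there are at least $L/60$ long moves, and then $T_o>Lt_0/60$. At any time $t\le Lt_0/60$ the chain is therefore at $o$ with probability at most $0.02$, whereas $\mu(o)\ge0.99$.
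\end{proof}

\section{Binary matrices that encode the queue}\label{sec:matrices}
Let the parameters satisfy Assumption \ref{ass}, and let $n\ge8k+5p+2$. We define two instances, which differ only in the values of $\xi_j$ and $p_j$:
$$
\text{Instance I: }(\xi_1,p_1,\xi_2,p_2)=(1,4p,2,p),\qquad
\text{Instance II: }(\xi_1,p_1,\xi_2,p_2)=(2,p,1,4p).
$$
There are four columns $z,q_0,q_1,q_2$. In addition, server $j$ has its own columns $w^j,v_1^j,\dots,v^j_{\ell_j}$ and its own set $D^j$ of $p_j-2$ columns. This makes $8k+5p+2$ columns. We write $v^j_0=q_j$, and we drop the index $j$ when only one server is involved.

The rows come in \emph{classes}. Rows in a class have the same sum and the same set of \emph{allowed} columns, and all their other entries are forbidden. A \emph{token} is a row with sum $1$, and its \emph{position} is the column containing its one. A \emph{shuttle} is a row with exactly one zero among its allowed entries, and its position is the column containing that zero. There is one class $Q$, and each server $j$ has classes $U_1,\dots,U_\ell,V,X$. The last column of the following table defines a matrix $A_0$.
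$$
\begin{array}{l|l|l|l}
\text{class}&\text{rows}&\text{allowed columns}&\text{positions in }A_0\\\hline
Q&2L+1\text{ tokens}&z,q_0,q_1,q_2,w^1,w^2,D^1,D^2&1\text{ at }z,\ L\text{ at }q_0,\ L\text{ at }q_2\\
U_i&N+M\text{ tokens}&v_{i-1},w,v_i&N\text{ at }v_{i-1},\ M\text{ at }v_i\\
V&L\text{ tokens}&v_\ell,z,q_{j-1}&\text{all at }v_\ell\\
X&\xi_j\text{ shuttles}&z,w,D,v_\ell&\text{all at }z
\end{array}
$$
These are $8k^2L(b+1)+4L+4\le m$ rows. To reach size exactly $m\times n$, we add tokens whose only allowed column is $q_0$, and columns that are allowed for no row. These never change, and we ignore them. The marginals are those of $A_0$. A shuttle of server $j$ has row sum $p_j$, so $r_{\max}=4p$, and the total number of ones is $\rho=m-3+6p\asymp m$. Each row has at most $m$ positions, so $|\Omega|\le m^m$.

The \emph{profile} of a matrix records how many rows of each class are at each position. The profiles correspond to the orbits of the group $\Gamma$ that permutes the rows within classes.

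\begin{lemma}\label{lem:profiles}
The profiles of matrices in $\Omega$ are in bijection with the states of the queue chain, and $A_0$ corresponds to the node $(0,0)$.
\end{lemma}
\begin{proof}
The column sums say that, in each column, the number of tokens minus the number of shuttles positioned there is the same as in $A_0$. In $w^j$ and in the columns of $D^j$, these two numbers are therefore equal. Column $z$ has sum $1$, and a shuttle has a one in $z$ exactly when it is not positioned at $z$. So exactly one of the following occurs, and we label each case as shown.
\begin{itemize}
\item A $Q$-token is at $z$ (node).
\item A shuttle of server $j$ and a $Q$-token are at a column of $D^j$ (side state).
\item A shuttle of server $j$ is at $w^j$, together with a $Q$-token (phase $0$) or a $U_i$-token (phase $i$).
\item A shuttle of server $j$ is at $v^j_\ell$ (phase $\ell+1$).
\item A $V$-token of server $j$ is at $z$ (phase $\ell+2$).
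\end{itemize}
In each case all other shuttles are at $z$, and no other token is at $z$, $w^1$, $w^2$ or in $D^1\cup D^2$.

Let $h_j\in\{0,\dots,L\}$ be the number of $V$-tokens of server $j$ at $q_{j-1}$. Let $\phi_j$ be the phase of server $j$, taken to be $0$ if none was assigned above. Write $[\,\cdot\,]$ for an indicator. The class $V$ has $L-h_j-[\phi_j=\ell+2]$ tokens at $v_\ell$. Using alternately the sum of column $v_i$ and the size of class $U_i$, for $i=\ell,\ell-1,\dots,1$, we find that $U_i$ has
\begin{equation}\label{eq:counts}
M+h_j+[\phi_j\ge i+1]\ \text{ tokens at }v_i,\qquad N-h_j-[\phi_j\ge i]\ \text{ tokens at }v_{i-1}.
\end{equation}
The sums of columns $q_0,q_1,q_2$ then show that the numbers of $Q$-tokens there are
\begin{equation}\label{eq:countsQ}
x_0,\qquad x_1+[\phi_1\ge1],\qquad x_2+[\phi_2\ge1].
\end{equation}
Together with the $Q$-token mentioned in the list, if there is one, these add up to $2L+1$. So the case and the pair $h$ determine the profile, and this profile occurs if and only if all the counts are non-negative. This means that $h_2\le h_1+[\phi_1\ge1]$, and that $h_j<L$ if $\phi_j=\ell_j+2$. These are the conditions defining the states of the queue chain.
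\end{proof}

\begin{proposition}\label{prop:projection}
In both instances $\Omega$ is connected by switches. Under each of the three chains, the profile evolves as the queue chain with the following parameters.
$$
\begin{array}{l|c|c|c|c}
&1/\theta&\eta_j&(\kappa_1,\kappa_2)\text{ in I}&(\kappa_1,\kappa_2)\text{ in II}\\\hline
\text{KTV-switch}&\binom m2\binom n2&1&(2p,p)&(p,2p)\\[2pt]
\text{edge-switch}&\binom\rho2&1&(2p,p)&(p,2p)\\[2pt]
\text{Curveball}&2\binom m2&2/p_j&(1,2)&(2,1)
\end{array}
$$
\end{proposition}
\begin{proof}
Two rows can take part in a switch only if they have two allowed columns in common. For rows of the same class, the only possible switch interchanges the two rows and leaves the profile unchanged. By inspection, the pairs of different classes with at least two common columns are the following, for each server $j$.
$$
\begin{array}{l|l|l}
\text{classes}&\text{common columns}&\text{transition}\\\hline
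Q,\ X&z,w,D&\text{within the clique}\\
Q,\ U_1&w,q_j&0\leftrightarrow1\\
U_i,\ U_{i+1}&w,v_i&i\leftrightarrow i+1\\
U_\ell,\ X&w,v_\ell&\ell\leftrightarrow\ell+1\\
V,\ X&v_\ell,z&\ell+1\leftrightarrow\ell+2\\
V,\ Q&z,q_{j-1}&\ell+2\leftrightarrow\text{node }h+e_j
\end{array}
$$
Two tokens can switch precisely when they are at different common columns, and they then exchange positions. A token and a shuttle can switch precisely when they are at the same position, and they then move together to any other common column. By the list in the proof of Lemma \ref{lem:profiles}, these switches change the profile as in the last column of the table.

We count the switches that realise each transition. At a node, the $Q$-token at $z$ can leave with any of the $\xi_j$ shuttles of server $j$. Every other transition of the clique is realised by one switch. Between phases $0$ and $\ell$, the token at $w$ can switch with any token of the neighbouring class that is at their other common column. By \eqref{eq:counts} and \eqref{eq:countsQ}, this gives the first two lines of \eqref{eq:rates}. In phase $\ell$ there is one forward switch. In phase $\ell+1$ the shuttle leaves $v_\ell$ with one of $M+h_j+1$ tokens of $U_\ell$, or with one of $L-h_j$ tokens of $V$. In phase $\ell+2$ the $V$-token at $z$ leaves with one of $\xi_j$ shuttles, or switches with one of the $x_{j-1}$ tokens of $Q$ at $q_{j-1}$. Finally, at the node $h+e_j$ the $Q$-token at $z$ can switch with any of the $h_j+1$ tokens of $V$ at $q_{j-1}$. So the numbers of switches are exactly the rates of the queue chain with $\eta_j=1$.

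In the two switch chains every switch has probability $\theta$, which proves the first two lines of the claim. In the Curveball chain, a non-trivial trade has exactly two outcomes, unless it is between a $Q$-token and a shuttle of server $j$. In that case it has $p_j$ outcomes, any two of which differ by a switch. The Curveball chain therefore performs single switches only, with probability $\theta=\frac12\binom m2^{-1}$ in the first case and $\theta\cdot2/p_j$ in the second. This proves the last line.

The graph of profiles is connected, and any two matrices with the same profile are connected by interchanging rows within classes. Hence $\Omega$ is connected.
\end{proof}

In particular $\mu$ is the image of the uniform distribution $\pi$ on $\Omega$. It remains to check that the rows within each class are shuffled quickly enough.

\begin{corollary}\label{cor:lift}
For each of the three chains on either instance, $t_{mix}\lesssim K/(\kappa\theta)$ if $\kappa_1=2\kappa_2$, and $t_{mix}\gtrsim LK/(\kappa\theta)$ if $\kappa_2=2\kappa_1$.
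\end{corollary}
\begin{proof}
Projection does not increase variation distance, so the lower bound follows from Theorem \ref{thm:queue}.

For the upper bound, let $P$ be the symmetric transition matrix on $\Omega$. Let $\Pi$ be the orthogonal projection of $\R^\Omega$ that averages over $\Gamma$. It commutes with $P$. For a transposition $\sigma$ of two rows in the same class, let $S_\sigma$ be its permutation matrix on $\Omega$. We have $P(A,\sigma A)=\theta$ whenever $\sigma A\ne A$. Dropping all other transitions from the Dirichlet form shows that
$$
I-P-\theta\sum_\sigma(I-S_\sigma)
$$
is positive semidefinite. In any representation of the symmetric group on $s\ge2$ letters, the sum of $I-S_\sigma$ over all transpositions has no eigenvalue in $(0,s)$ \cite{DS}. The sums belonging to different classes commute, and their common kernel is the range of $\Pi$. Hence all eigenvalues of $P$ on the kernel of $\Pi$ are at most $1-2\theta$.

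Every matrix has two $Q$-tokens at $q_2$, and selecting them changes nothing. So $P(A,A)\ge\theta$ for all $A$, and all eigenvalues of $P$ are at least $-1+2\theta$. By the Cauchy--Schwarz inequality,
$$
\|P^t(A,\cdot)-(P^t\Pi)(A,\cdot)\|_{TV}\ \le\ \sqrt{|\Omega|}\,(1-2\theta)^t .
$$
Let $t\ge\max\{C_0,1\}K/(\kappa\theta)$. Then $t\theta\ge m^4$, and since $|\Omega|\le m^m$ the right-hand side is less than $1/20$. The distribution $(P^t\Pi)(A,\cdot)$ is uniform within each profile. Its distance from $\pi$ therefore equals the distance of the queue chain from $\mu$, which is at most $1/20$ by Theorem \ref{thm:queue}.
\end{proof}

\subsection{The two switch chains}
We can now compare both switch chains with the Curveball chain.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass} and for $n\ge8k+5p+2$, we have
\begin{align*}
t_c&\gtrsim\frac{Lp}{n^2}\,t_{KTV}&&\text{and}&t_c&\gtrsim Lp\;t_{edge}&&\text{in Instance I},\\
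t_{KTV}&\gtrsim\frac{Ln^2}p\,t_c&&\text{and}&t_{edge}&\gtrsim\frac Lp\,t_c&&\text{in Instance II}.
\end{align*}
\end{theorem}
\begin{proof}
We have $\kappa=p$ for the switch chains and $\kappa=1$ for the Curveball chain. Recall that $\rho\asymp m$. In Instance I, Proposition \ref{prop:projection} and Corollary \ref{cor:lift} give
\begin{equation}\label{eq:I}
t_{KTV}\lesssim Km^2n^2/p,\qquad t_{edge}\lesssim Km^2/p,\qquad t_c\gtrsim LKm^2 .
\end{equation}
In Instance II they give $t_{KTV}\gtrsim LKm^2n^2/p$, $t_{edge}\gtrsim LKm^2/p$ and $t_c\lesssim Km^2$.
\end{proof}

\subsection{Choice of parameters}
\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $p=2$, $b=\lceil m^{1/k}\rceil$ and $L=\lfloor m/(10bk^2)\rfloor$. For large $m$, Assumption \ref{ass} holds and $L\gtrsim m^{1-1/k}/k^2$. We have $n=8k+12=8k+5p+2$ and $r_{\max}=8$. The claims follow from Theorem \ref{thm:general}.
\end{proof}

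\begin{proof}[Proof of Theorem \ref{thm:growing}]
If $r_{\max}\le8$, then $|\Omega|\le(n+1)^{8m}$, so the upper bounds in i) follow from \eqref{eq:CKmix}. For the lower bounds take
$$
b=b_0,\qquad k=\lceil\ln m/\ln b_0\rceil,\qquad L=\lfloor m/(10b_0k^2)\rfloor .
$$
Choose $C$ large. The hypothesis $C\ln m\le n\le m$ then forces $m$ to be large, so that $k\ge2$, $L\ge b_0$ and $L\asymp m/\ln^2m$. It also gives $8k+12\le n/2$. For i), apply Theorem \ref{thm:general} with $p=2$, the unused columns being zero columns. For ii), apply it to Instance I with $p=\lfloor n/10\rfloor$. Here $8k+5p+2\le n$, and $p\le L$ because $n\le m/(C\ln^2m)$.
\end{proof}

\begin{remark}
In our instances the Curveball chain and the KTV-switch chain have the same state graph, and every transition to a different matrix is more likely under the Curveball chain. Moreover, $K$ is polynomial in $m$ for the parameters chosen above. By Corollary \ref{cor:lift} and \eqref{eq:CKmix}, both chains are rapidly mixing on these instances.
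\end{remark}

\section{Parallel trades}\label{sec:parallel}
The $\nu$-Curveball chain, for $1\le\nu\le m/2$, selects $\nu$ disjoint pairs of rows uniformly at random and trades on all of them in one step. The case $\nu=\lfloor m/2\rfloor$ is the Global Curveball chain of \cite{CBS}. Carstens and Kleer \cite{CK} showed that its relaxation time is at most $\tau_c$ for every $\nu$. We write $t_{\nu,c}$ for its mixing time.

\begin{theorem}\label{thm:parallel}
In Instance I, for every $1\le\nu\le m/2$,
$$
t_{\nu,c}\ \gtrsim\ \frac{Lp}{\nu n^2}\,t_{KTV}.
$$
\end{theorem}
\begin{proof}
In every matrix there is one row that takes part in all switches that change the profile. It is the shuttle at $v_\ell$ in phase $\ell+1$, and otherwise it is the token named in the list in the proof of Lemma \ref{lem:profiles}. So at most one of the $\nu$ trades can change the profile. A given pair of rows is selected with probability $\nu\binom m2^{-1}$. The profile therefore evolves as the queue chain with $\eta_j=2/p_j$ and $\theta=\frac\nu2\binom m2^{-1}$. Theorem \ref{thm:queue} gives $t_{\nu,c}\gtrsim LKm^2/\nu$, and we compare this with \eqref{eq:I}.
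\end{proof}

Take the parameters of Theorem \ref{thm:growing}ii) with $n=\lceil C\ln m\rceil$ and $m$ large. The Global Curveball chain then needs at least of order $t_{KTV}/\ln^3m$ steps. Each of these steps consists of $\lfloor m/2\rfloor$ trades, while a step of the KTV-switch chain is a single attempted switch.

\section{Conclusion}
With arbitrary forbidden entries, the relaxation time comparison \eqref{eq:CK} cannot be upgraded to a comparison of mixing times without losing a factor $(\ln|\Omega|)^{1-o(1)}$. Any proof that the Curveball chain mixes at least as fast as the switch chain must therefore use more about the instance than the comparison of the two chains on each pair of rows. Our results leave open whether $t_c=O(t_{KTV})$ holds when there are no forbidden entries, or when only the diagonal is forbidden. They also leave open whether $t_c/t_{KTV}$ can be unbounded for square matrices, and what the exact exponent of $m$ is for a given fixed number of columns.

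\end{document}
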